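# Exact Rates and a Critical Degree of Ill-Posedness for Box-Constrained Tikhonov-Regularization of Periodic Convolution Equations

Claude

*Autonomous unpublished manuscript*

Let $T$ be an injective convolution operator on the circle with singular values $\sigma_k=\mathrm{const}\cdot k^{b}e^{-ak^\beta}(1+O(1/k))$, and let $C=\{|x|\le1\}$. We study the convergence of the constrained Tikhonov-regularized solutions of $Tx=y$ to the best-approximate solution in $C$, when $T^\dagger y$ has bounded variation but need not belong to $C$. For $\beta<1/2$ the rate is $O(|\log\alpha|^{1-1/(2\beta)})$, uniformly for $T^\dagger y$ in bounded subsets of $BV$, and this order is attained. For $\beta\ge1/2$ there is a bounded subset of $H^1$ on which no regularization method converges uniformly.

## 1. INTRODUCTION

An ill-posed linear equation $Tx=y$ between real Hilbert spaces often comes with a constraint $x\in C$, where $C$ is closed and convex. Following Neubauer [10], we write $x_{0,C}$ for the least-norm minimizer of $\|Tx-y\|$ on $C$, and $x_{\alpha,C}$ for the minimizer on $C$ of

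$$\|Tx-y\|^2+\alpha\|x\|^2,\qquad\alpha>0.$$

The corresponding unconstrained elements are $x_0=T^\dagger y$ and $x_\alpha$.

It is shown in [10] that $x_{\alpha,C}\to x_{0,C}$ with the rate $O(\alpha^{1/2})$ if $x_{0,C}\in R(P_CT^*)$, and with the rate $O(\alpha)$ under further conditions on $x_{0,C}$ and $\partial C$. This source condition was later recast as a variational inequality [5]. For pointwise bounds it was combined with an estimate of the set where $T^*(y-Tx_{0,C})$ is small [4, 11].

All these hypotheses concern $x_{0,C}$. If $x_0\notin C$, which is typical in control problems and can also result from modelling errors, then $x_{0,C}$ solves a free boundary problem and the hypotheses are hard to verify. We ask what follows from smoothness of the *unconstrained* solution alone. We answer this for $C=\{|x|\le1\}$ and a class of severely ill-posed convolution operators on the circle. The model case is

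$$\sigma_k=\mathrm{const}\cdot k^{b}e^{-ak^\beta}(1+O(1/k)),\qquad a,\beta>0,\quad b\in\mathbb R.\tag{1.1}$$

Section 2 introduces the class, which contains (1.1) for $\beta<1$. Within it, uniform convergence on bounded subsets of $BV$ turns out to hold if and only if

$$\sum_k(1-\sigma_{k+1}/\sigma_k)^2<\infty.\tag{1.2}$$

For (1.1) this means $\beta<1/2$. Section 3 recalls the unconstrained rate for $x_0\in BV$, which for (1.1) is $|\log\alpha|^{-1/(2\beta)}$. In Section 4 we prove that for $\beta<1/2$ the constraint costs at most a factor $|\log\alpha|$ (Theorem 4.6). In Section 5 we prove that this loss occurs, and that for $\beta\ge1/2$ the solution $x_{0,C}$ depends discontinuously on $x_0$ (Theorem 5.5 and Corollary 5.6). The sideways heat equation is exactly critical and lies on the unfavourable side. Its subdiffusive analogues lie on the favourable side.

For $\beta\ge1$ the discontinuity is the familiar bang-bang principle: $T^*(y-Tx_{0,C})$ is analytic, so $|x_{0,C}|=1$ a.e. whenever $x_0\notin C$ (for related results see [3, 6]). For $\beta<1$ the range of $T^*$ contains functions supported in arbitrarily short intervals, and this argument fails. Theorem 5.4 shows that the *nonlinear* optimality system nevertheless retains a unique continuation property down to $\beta=1/2$.

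The closest earlier results concern differential operators of finite order. There, compactly supported solutions and infinitely many switchings at the edge of the support (Fuller's phenomenon) are classical [1, 2, 12]. Lemmas 4.3 and 4.4 are infinite-order relatives of the energy method of [2]. Section 5 uses Schoenberg's variation diminishing theorem [7], and borrows the ideas of comparing with square waves (Kolmogorov) and of using sign changes as a Lyapunov function [9]. We have not found condition (1.2) or these constrained rates in the literature.

## 2. CONSTRAINED TIKHONOV-REGULARIZATION OF CONVOLUTION EQUATIONS

Let $X=Y=L^2(\mathbb T)$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$. We identify functions on $\mathbb T$ with periodic functions on $\mathbb R$. Put

$$C:=\{x\in X:|x|\le1\text{ a.e.}\},\qquad B_\rho:=\{x:\sup|x|+\operatorname{Var}x\le\rho\}.\tag{2.1}$$

Let $T$ be a convolution operator with $T^*Te^{ikt}=\sigma_{|k|}^2e^{ikt}$ and $\sigma_k>0$, and let $y=Tx_0$. Since $C$ is weakly compact, $x_{0,C}$ exists.

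The letters $c$ and $\gamma$ denote small and large positive constants, which may change from line to line. We write $P\lesssim Q$ for $P\le\gamma Q$, and $P\asymp Q$ if also $Q\lesssim P$.

**ASSUMPTION 2.1.** There are $1<r_0\le r$ and a nondecreasing positive sequence $(\lambda_j)_{j\ge1}$ with

$$(j/i)^{r_0}\lesssim\lambda_j/\lambda_i\lesssim(j/i)^{r}\qquad(i\le j)\tag{2.2}$$

such that

$$\sigma_k^2A(k)=\mathrm{const}\cdot(1+O(1/k)),\qquad A(\xi):=\prod_{j\ge1}(1+\xi^2/\lambda_j^2).\tag{2.3}$$

We assume this throughout, except in Corollary 5.6. After scaling $T$, the positive constant in (2.3) is 1.

**EXAMPLE 2.2.** (a) Assumption 2.1 holds for (1.1) with $0<\beta<1$, with $\lambda_j\asymp j^{1/\beta}$. Indeed, let $\lambda_j=a_1(j+\vartheta)^{1/\beta}$, $\vartheta\ge0$. With the Hurwitz zeta function,

$$\log A(\xi)=\frac1{2\pi i}\int_{\operatorname{Re}z=1}\frac{\pi\,\zeta(z/\beta,1+\vartheta)}{z\sin(\pi z/2)}\Big(\frac\xi{a_1}\Big)^zdz.$$

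Moving the contour to $\operatorname{Re}z=-1$ gives

$$\log A(\xi)=\frac{\pi(\xi/a_1)^\beta}{\sin(\pi\beta/2)}-(1+2\vartheta)\log\xi+\mathrm{const}+O(1/\xi).$$

Each repetition of $\lambda_1$ adds $2\log\xi$ to this expansion, so all $a$ and $b$ are obtained.

(b) Let $0<\mu\le1$, and let $w(z,t)$ be the time-periodic solution of $\partial_t^\mu w=w_{zz}$ with $w(0,\cdot)=x$ and $w_z(1,\cdot)=0$. The operator $Tx=w(1,\cdot)$ has $\sigma_k=|\cosh((ik)^{\mu/2})|^{-1}$, which satisfies (1.1) with $\beta=\mu/2$. For $\mu=1$ this is the sideways heat equation. In that case (2.3) holds without error term, with $\lambda_j=\pi^2(j-\frac12)^2$.

We use the notation

$$\tau_n:=\frac n{\lambda_n},\qquad\ell_n:=\sum_{j\ge n}\frac j{\lambda_j},\qquad\tau(\xi):=\frac{A'(\xi)}{A(\xi)}=\sum_j\frac{2\xi}{\lambda_j^2+\xi^2}.$$

The integer $n$ is always assumed to be large. The following estimates are direct consequences of (2.2). Here $\varepsilon_0>0$ is a small constant and $q\ge2$ is any fixed integer:

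$$\sum_{j>n}\lambda_j^{-1}\lesssim\tau_n,\qquad\sum_{j>n}\lambda_j^{-2}\asymp\tau_n^2/n,\tag{2.4}$$

$$\log A(\lambda_n)\asymp n,\qquad A(\varepsilon_0\lambda_n)\le e^{n/4},\tag{2.5}$$

$$\sum_j|\lambda_j+i\xi|^{-1}\lesssim\tau_n\ \text{ if }|\xi|\gtrsim\lambda_n,\qquad\tau(\xi)\asymp\tau_n\ \text{ if }\xi\asymp\lambda_n,\tag{2.6}$$

$$n^{-r}\lesssim\ell_n\asymp\sum_{k\ge0}q^kn\,\tau_{q^kn},\qquad\ell_m\lesssim(n/m)^r\ell_n\quad(m\le n).\tag{2.7}$$

Moreover, $2\log(\sigma_k/\sigma_{k+1})=\int_k^{k+1}\tau+O(1/k)$ and $\int_0^\infty\tau^2=2\pi\sum_{i,j}(\lambda_i+\lambda_j)^{-1}\asymp\ell_1$. Hence *(1.2) is equivalent to $\ell_1<\infty$.*

Let $D=d/dt$ and $L_J:=\prod_{j\le J}(1-D^2/\lambda_j^2)$, with Fourier symbol $A_J$. Let $K_J$ be the convolution on $\mathbb R$ with symbol $A_J/A$, and put $K:=K_0$. The operator $(1-D^2/\lambda^2)^{-1}$ has the kernel $\frac\lambda2e^{-\lambda|t|}$, whose derivative has $L^1$-norm $\lambda$. Therefore the kernel $\kappa_J$ of $K_J$ is an even log-concave probability density with variance $2\sum_{j>J}\lambda_j^{-2}$. For bounded $v$ and $p=Kv$ we have

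$$|p^{(m)}|\le\|v\|_\infty\lambda_m^m,\qquad L_Jp=K_Jv\to v\ \text{ boundedly a.e. as }J\to\infty.\tag{2.8}$$

In particular, $v=0$ a.e. on every interval on which $p$ vanishes.

For $f\in L^\infty(\mathbb T)$ consider the system

$$|u|\le1,\qquad v=f-u,\qquad p=Kv,\qquad up=|p|\quad\text{a.e.}\tag{2.9}$$

It says that $u$ minimizes $(K(f-u),f-u)$ on $C$, so it has a unique solution. By (2.3), $T^*T=K(I+S)$ and $(I+S)^{-1}=I+S'$, where $S,S':L^2\to H^1$ are bounded.

**LEMMA 2.3.** *If $x_0$ is bounded, then $u=x_{0,C}$ and $p=T^*T(x_0-u)$ solve (2.9) for $f=x_0+S(x_0-u)$. Conversely, if $u$ solves (2.9), then $u=x_{0,C}$ for $x_0=f+S'(f-u)$.*

*Proof.* In both cases $K(f-u)=T^*T(x_0-u)$. The optimality condition $(p,h-u)\le0$ for all $h\in C$ is equivalent to $up=|p|$. ■

## 3. CONVERGENCE RATES FOR THE UNCONSTRAINED CASE

We first record the standard rate with which our results are to be compared. From now on $\alpha$ is small and $s:=\lceil\log(1/\alpha)\rceil$.

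The Fourier coefficients of $g\in B_\rho$ are $O(1/|k|)$. Splitting at $|k|=\varepsilon_0\lambda_s$ and using (2.5), we obtain

$$\alpha\,(g,(T^*T+\alpha I)^{-1}g)\lesssim1/\lambda_s.\tag{3.1}$$

Hence $\|x_\alpha-x_0\|^2\lesssim1/\lambda_s$ for $x_0\in B_\rho$. By (2.5), the indicator function of $[0,\pi]$ attains this order.

The next estimate uses a splitting of the kind employed in [4, 11].

**LEMMA 3.1.** *Let $u=x_{0,C}$ and $p=T^*T(x_0-u)$. For every $g\in C$,*

$$\|x_{\alpha,C}-u\|^2\le4\alpha\,(g,(T^*T+\alpha I)^{-1}g)+8\int_{\{|p|\le2\alpha\}}|u-g|\,dt.$$

*Proof.* Put $e=x_{\alpha,C}-u$. Since $-pe=|p||e|$, the minimality of $x_{\alpha,C}$ gives

$$\|Te\|^2+\alpha\|e\|^2+2\int|p||e|\le2\alpha|(g,e)|+2\alpha\int|u-g||e|.$$

The first term on the right is at most $\frac12(\|Te\|^2+\alpha\|e\|^2)+2\alpha^2(g,(T^*T+\alpha I)^{-1}g)$. The second is at most $2\int|p||e|+4\alpha\int_{\{|p|\le2\alpha\}}|u-g|$. ■

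If $x_0\in C\cap B_\rho$, we may take $g=u=x_0$ and recover the unconstrained rate. Otherwise the integral has to be estimated.

## 4. THE RATE IN THE CONSTRAINED CASE

In this section $u,v,p$ solve (2.9). Constants, and the threshold for "large $n$", depend on $f$ only through a bound for its supremum and, from Proposition 4.5 on, for its variation.

Let $h_n$ be the largest number $2\pi2^{-i}$, $i\ge0$, not exceeding $e^{-3}\min_{m\le n}\tau_m$. Then $h_n$ is nonincreasing and $h_n\asymp\tau_n$.

**DEFINITION 4.1.** A closed interval is *$n$-flat* if it has length $h_n$ and $|p|\le e^{-n}$ on it.

By (2.8), $\|p^{(n)}\|_\infty h_n^n/n!\le\gamma e^{-2n}$. This bounds the error of Taylor and Lagrange polynomials of degree $n-1$ on an interval $I$ of length $h_n$. For distinct $t_1,\dots,t_n\in I$ we get

$$\sup_I|p|\le\gamma e^{-2n}+\sum_i|p(t_i)|\prod_{j\ne i}\frac{h_n}{|t_i-t_j|}.\tag{4.1}$$

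In particular, $I$ is $n$-flat if it contains $n$ zeros of $p$. The same holds if it contains a zero of infinite order.

Put $p_j:=\prod_{i\le j}(1+D/\lambda_i)\,p$ for $j\ge0$.

**LEMMA 4.2.** *There is $\varepsilon>0$ such that, with $J=\lfloor\varepsilon n\rfloor$, every point $t$ of an $n$-flat interval satisfies*

$$|K_Jv(t)|\le e^{-cn}\qquad\text{and}\qquad\sup_{j\ge0}|p_j(t)|\le e^{-cn}.$$

*Proof.* The Taylor polynomial of $p$ at $t$ of degree $n-1$ is bounded by $2e^{-n}$ on the interval. By Bernstein's estimate on ellipses, it is bounded by $2e^{-n/2}$ within complex distance $ch_n$ of the interval. Cauchy's estimate gives

$$|p^{(m)}(t)|\le2e^{-n/2}(\gamma\lambda_n)^m\qquad(m<n).\tag{4.2}$$

By (2.2), $\prod_{j\le J}(1+\gamma\lambda_n/\lambda_j)\le(\gamma'n/J)^{rJ}$. Fix $\varepsilon<1/3$ so small that this is at most $e^{n/10}$. Expanding the products and using (4.2) proves the assertion for $K_Jv=L_Jp$ and for $p_j$ with $j\le J$.

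Let $j>J$. Then $p_j=\Pi(D)p_J$, where $\Pi(z)=\prod_{J<i\le j}(1+z/\lambda_i)$. Put $\Sigma=\sum_{i>J}\lambda_i^{-1}\lesssim\tau_n$ and $m=\lfloor\varepsilon'n\rfloor$, with $\varepsilon'<\varepsilon$ small. Let $\Pi_m$ be the Taylor polynomial of $\Pi$ at 0 of degree $m-1$. Its coefficients lie between 0 and $\Sigma^k/k!$, so

$$\Pi_m(\gamma\lambda_n)\le(\gamma'n/m)^m\le e^{n/10}.$$

By (4.2), $|\Pi_m(D)p_J(t)|\le2e^{-3n/10}$.

For real $\xi$ we have $|\Pi^{(m)}(i\xi)|\le\Sigma^m|\Pi(i\xi)|$, and $|\Pi(i\xi)|$ increases with $|\xi|$. Hence $(\Pi-\Pi_m)(D)p_J$ is obtained from $v$ by a multiplier of modulus at most

$$\frac{(\Sigma|\xi|)^m}{m!}A(\xi)^{-1/2}\le\frac{(\Sigma\lambda_{m+1})^m}{m!}(1+\xi^2/\lambda_1^2)^{-1/2}.$$

By the Cauchy–Schwarz inequality for Fourier series, its supremum is $\lesssim(\gamma\tau_n/\tau_m)^m$. As $r_0>1$, we have $\gamma\tau_n/\tau_m\le e^{-1}$ for small $\varepsilon'$. ■

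**LEMMA 4.3.** *Let $t_1<t_2$ lie in $n$-flat intervals, and let $|f|\le1-n^{-r}$ on $[t_1,t_2]$. Then $|p|\le e^{-cn}$ on $[t_1,t_2]$.*

*Proof.* For any $J$ and $0\le j\le J$ put $q_j=\prod_{j<i\le J}(1-D/\lambda_i)\,p_J$. This is the convolution of $v$ with a probability density, so $|q_j|\le\|v\|_\infty$. Summing the identities $p_{j-1}q_{j-1}-p_jq_j=-(p_{j-1}q_j)'/\lambda_j$ gives

$$p\,L_Jp=p_J^2-\Big(\sum_{j\le J}p_{j-1}q_j/\lambda_j\Big)'.$$

Integrate, use Lemma 4.2 at the endpoints, and let $J\to\infty$. Since $pv=pf-|p|\le-n^{-r}|p|$, we obtain $\int_{t_1}^{t_2}|p|\lesssim n^re^{-cn}$. The assertion follows because $p$ is Lipschitz and $|p(t_i)|\le e^{-n}$. ■

**LEMMA 4.4.** *Let $\ell_1<\infty$. There is $\gamma$ with the following property: if $|f|\le1-e^{-n/2}$ and $|p|\le e^{-n}$ on $[t_0-\gamma\ell_n,t_0+\gamma\ell_n]$, then $p(t_0)=0$.*

*Proof.* We show that $|p(0)|\le e^{-2n}$ whenever the two bounds hold on $I=[-\gamma n\tau_n,\gamma n\tau_n]$. Translating and iterating with $2n,4n,\dots$ then proves the lemma, by (2.7).

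Let $\nu=c/\tau_n$. For real $\xi$,

$$\frac{A_J(\xi+i\nu)}{A_J(\xi)}=\prod_{j\le J}\Big(1-\frac\nu{\lambda_j+i\xi}\Big)\Big(1+\frac\nu{\lambda_j-i\xi}\Big).$$

If $c$ is small and $|\xi|\ge\varepsilon_0\lambda_n/2$, this has positive real part by (2.6). For the other $\xi$, (2.5) gives $|A_J(\xi+i\nu)|\le e^{n/4}$. Thus $\operatorname{Re}A_J(\xi\pm i\nu)\ge-e^{n/4}$ on $\mathbb R$.

Put $q=p/\cosh2\nu t$ and $q_\pm=e^{\pm\nu t}q$. These are Schwartz functions, and Plancherel's theorem gives

$$\int_{\mathbb R}q\,L_Jp=\frac12\sum_\pm\int_{\mathbb R}q_\pm e^{\mp\nu t}L_J(e^{\pm\nu t}q_\pm)\ge-\frac{e^{n/4}}2\sum_\pm\int_{\mathbb R}q_\pm^2=-e^{n/4}\int_{\mathbb R}qp.$$

Letting $J\to\infty$, we find

$$\int_{\mathbb R}\frac{pv+e^{n/4}p^2}{\cosh2\nu t}\,dt\ge0.$$

On $I$ the numerator is at most $-\frac12e^{-n/2}|p|$. For large $\gamma$, the integral outside $I$ is at most $e^{-10n}$. Hence $\int_{|t|\le1/\nu}|p|\le e^{-9n}$. Since $p$ is Lipschitz, $|p(0)|\le e^{-2n}$. ■

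**PROPOSITION 4.5.** *Let $\ell_1<\infty$, $f\in B_\rho$ and $g=\max(-1,\min(1,f))$. For large integers $s$,*

$$\int_{\{|p|\le e^{-s}\}}|u-g|\,dt\lesssim\ell_s.$$

*Proof.* Put $E=\{|p|\le e^{-s}\}$ and $d\mu=|u-g|\,dt$. The *cells of level $n$* are the intervals $[ih_n,(i+1)h_n]$ in $\mathbb T$. These partitions are nested. By (2.8), $\mu$ vanishes on every cell on which $p\equiv0$. For a cell $Q$ of level $n$ put

$$m_Q=\inf_Q(1-|g|),\qquad w_Q=m_Q+\operatorname{osc}_{3Q}f+n^{-r}.$$

*Step 1.* Summing over the $n$-flat cells on which $p\not\equiv0$, we have

$$\sum w_Q|Q|\lesssim\ell_n.\tag{4.3}$$

The last two terms of $w_Q$ contribute $\lesssim h_n+n^{-r}\lesssim\ell_n$. For $n^{-r}<\eta<1$, the cells with $m_Q>\eta$ form $N(\eta)$ runs of consecutive cells, and $\int N(\eta)\,d\eta\lesssim1+\operatorname{Var}f$. In each run, Lemma 4.3 applies between the first and the last flat cell. By Lemma 4.4, $p$ vanishes between them, except within distance $\gamma\ell_n$ of these two cells. So the cells occurring in (4.3) have total length $\lesssim\ell_n$ in each run. Integration in $\eta$ gives (4.3).

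*Step 2.* If the cell $Q$ is $n$-flat, then

$$\mu(I)\lesssim w_Q\,(|I|+h_n/\sqrt n)\qquad\text{for all intervals }I\subset Q.\tag{4.4}$$

Take $J$ from Lemma 4.2. By (2.4), $\kappa_J$ has standard deviation $\varsigma\asymp h_n/\sqrt n$. Like every even log-concave density, it is $\gtrsim1/\varsigma$ on $[-c\varsigma,c\varsigma]$ and has mass $\lesssim e^{-ch/\varsigma}$ outside $[-h,h]$ (cf. [8, Section 5]). Let $t\in Q$, and by symmetry let $f(t)\ge0$. Then

$$K_J(1-u)(t)=K_J(1-f)(t)+K_Jv(t)\lesssim w_Q.$$

On $3Q$ we have $|u-g|\le(1-u)+(1-g)$ and $1-g\lesssim w_Q$. Since $1-u\ge0$, it follows that $\mu([t-c\varsigma,t+c\varsigma])\lesssim\varsigma w_Q$. This implies (4.4).

*Step 3.* Let $n_0=\lceil s/\log^2s\rceil$. Suppose that $E$ occupies a fraction $\theta$ of a cell of level $n$. Then we can choose $n$ points of $E$ in the cell with $|t_i-t_j|\ge|i-j|\theta h_n/n$. The sum in (4.1) is at most $e^{-s}(2e/\theta)^n$. Hence $E$ occupies a fraction at most $2e\cdot e^{-s/(2n_0)}\lesssim s^{-r}$ of each non-flat cell of level $n_0$.

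*Step 4.* Let $n_0\le n\le c_0s$, with $c_0$ small, and put $\theta=(n/s)^{r+1}$. Let $Q'$ be a non-flat cell of level $2n$ inside a flat cell $Q$ of level $n$. We claim that

$$\mu(E\cap Q')\le\theta w_Q|Q'|.\tag{4.5}$$

Otherwise there are $t_1<\dots<t_{2n}$ in $E\cap Q'$ with $\mu([t_i,t_j])\ge(j-i)\theta w_Q|Q'|/(2n)$ for $i<j$. By (4.4),

$$|t_i-t_j|\gtrsim|i-j|\,\theta|Q'|/n\qquad\text{if }|i-j|\ge\gamma\sqrt n/\theta.$$

For the other pairs this holds with an extra factor $n^{-r}$, because $d\mu\le2\,dt$ and $w_Q\ge n^{-r}$. The sum in (4.1), at level $2n$, is therefore at most

$$e^{-s}(\gamma/\theta)^{2n}\,n^{\gamma\sqrt n/\theta}.$$

The second factor is at most $e^{s/4}$ if $c_0$ is small. So is the third for large $s$, since $1/\theta\le(\log s)^{2r+2}$. Thus $Q'$ is flat, a contradiction.

*Step 5.* Let $n_k=2^kn_0$, and let $n_*$ be the largest of these numbers not exceeding $c_0s$. Each point of $E$ lies in a non-flat cell of level $n_0$, or in a cell $Q'$ as in Step 4 with $n=n_k<n_*$, or in a flat cell of level $n_*$. By (4.3)–(4.5) and (2.7),

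$$\mu(E)\lesssim s^{-r}+\sum_{n_k<n_*}(n_k/s)^{r+1}\ell_{n_k}+\ell_{n_*}\lesssim\ell_s.\qquad■$$

We can now prove the main result of this section.

**THEOREM 4.6.** *Let Assumption 2.1 and (1.2) hold, and let $\rho>0$. Then, uniformly for $x_0=T^\dagger y\in B_\rho$,*

$$\|x_{\alpha,C}-x_{0,C}\|^2=O\Big(\sum_{j\ge\log(1/\alpha)}j/\lambda_j\Big)\qquad(\alpha\to0).$$

*For $\alpha=\delta$, the same bound holds if $x_{\alpha,C}$ is computed from data $y_\delta$ with $\|y-y_\delta\|\le\delta$.*

*Proof.* The function $f$ of Lemma 2.3 lies in a fixed set $B_{\rho'}$, and so does its truncation $g$. Combine Lemma 3.1, (3.1), and Proposition 4.5 with $s-2$ in place of $s$. The data error changes $x_{\alpha,C}$ by at most $\delta/\sqrt\alpha$ [10, Theorem 2.5]. ■

## 5. SHARPNESS OF THE RATE AND NECESSITY OF (1.2)

Let $u,v,p$ solve (2.9), and let $f=0$ on an open interval $U$. We do not assume (1.2), and constants may now depend on the solution.

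A point of $U$ is a *junction* if $p$ vanishes on an interval ending at this point, but on no neighbourhood of it. In Lemmas 5.1–5.3 we suppose that a junction exists. After a translation and possibly a reflection, it is 0, and for some $d>0$

$$[-2d,2d]\subset U,\qquad p=0\text{ on }[-2d,0],\qquad p(d)\ne0.$$

By Lemma 4.3, $p$ has no zero of infinite order in $(0,2d]$, so its zeros there are isolated. The maximal intervals in $(0,d)$ on which $u$ is a.e. constant are called *arcs*. Put

$$\Delta_n:=\sup\{t\ge0:|p|\le e^{-n}\text{ on }[0,t]\}.$$

Then $\Delta_n\downarrow0$. We first show that $u$ oscillates quickly where $p$ is small. We then show that its frequency cannot change quickly.

**LEMMA 5.1.** *There is $\gamma_1\ge1$ such that, in every interval $I\subset(0,\Delta_n-\gamma_1\tau_n)$ of length $\gamma_1/\lambda_n$, both $\{u=1\}$ and $\{u=-1\}$ have measure at least $c|I|$.*

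*Proof.* The function

$$\Theta(z)=\Big(\frac{\sin z}z\Big)^2\Big(\frac{\sin(z/n)}{z/n}\Big)^{2n}$$

has exponential type 4. It satisfies $0\le\Theta\le\min(1,z^{-2})$ on $\mathbb R$ and $\Theta\ge c$ on $[-1,1]$. Bernstein's inequality gives $\|\Theta^{(m)}\|_{L^1}\lesssim4^m$.

For real $|z|\ge20n$ and complex $|z'-z|\le n$ we have $|\Theta(z')|\le4e^{4n}19^{-2n}z^{-2}\le4e^{-n}z^{-2}$. Using Cauchy's estimate for $m\le n$ and Bernstein's inequality for $m>n$, we get

$$\int_{|z|\ge20n}|\Theta^{(m)}|\lesssim e^{-n}12^m\qquad(m\ge0).$$

Let $\xi=\varepsilon_0\lambda_n/12$ and $\varphi(t)=\xi\,\Theta(\xi(t-t_0))$, where $t_0$ is the midpoint of $I$. If $\gamma_1$ is large, then $|p|\le e^{-n}$ for $|t-t_0|\le20n/\xi$. Since $A_J$ has nonnegative coefficients,

$$\Big|\int v\varphi\Big|=\lim_{J\to\infty}\Big|\int p\,L_J\varphi\Big|\lesssim e^{-n}A(12\xi)\le e^{-3n/4}.$$

On $I$ we have $v=-u$, and $\int_{\mathbb R\setminus I}\varphi\lesssim1/\gamma_1$. So $\int_I(1\pm u)\varphi\ge c$ for large $\gamma_1$. As $\varphi\le\xi$, the assertion follows. ■

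Next we construct square waves of slowly varying frequency. Let $\Omega=[-3d,d]$ and $t_*\in\Omega$. For parameters $H\ge1$ and $c_1>0$ put

$$N=\lambda_n/\gamma_1,\qquad\varepsilon=c_1\min(n\tau_n,1),\qquad M=\lceil H\varepsilon^2/\tau_n^2\rceil.\tag{5.1}$$

Note that $\varepsilon/\tau_n\to\infty$. With $\zeta=(t-t_*)/\varepsilon$, define

$$B(z)=e^{iNz}\Big(\frac{z-t_*-i\varepsilon}{z-t_*+i\varepsilon}\Big)^M=e^{i\phi(z)},\qquad\text{so that}\qquad\phi'(t)=N+\frac{2M}{\varepsilon(1+\zeta^2)}.$$

Finally, let $w_\theta=\operatorname{sign}\cos(\phi+\theta)$ and $\chi(\zeta)=(3\zeta^2-1)/(1+\zeta^2)^3$.

**LEMMA 5.2.** *Let $c_1$ be small depending on $H$, and let $n$ be large depending on $H$ and $c_1$. Then there is $\psi\in C^1(\mathbb R)$ with the following properties on $[-4d,2d]$.*

(a) *For every $\theta$, $Kw_\theta$ has the sign of $\cos(\phi+\psi+\theta)$ wherever $\phi+\psi+\theta$ has distance at least $1/N$ from the zeros of the cosine.*

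(b) *Both $\phi'$ and $\phi'+\psi'$ lie in $[0.9N,2N]$.*

(c) *$\int_\Omega|\psi'+H'\varepsilon^{-1}\chi(\zeta)|\,dt\le1$ for a constant $H'\asymp H$.*

*Proof.* We have $2M/(\varepsilon N)\lesssim Hc_1$, so we may assume $N\le\phi'\le5N/4$ on $\mathbb R$.

Let $S_j,S_j'$ be independent exponential random variables of mean 1. For $\xi>0$ put

$$\mathbf h=\sum_j\Big(\frac{S_j}{\lambda_j-i\xi}-\frac{S_j'}{\lambda_j+i\xi}\Big).$$

Then $\operatorname{Im}\mathbf h\ge0$, $\mathbb E\mathbf h=h_0:=i\tau(\xi)$, and $\mathbb E|\mathbf h-h_0|^2=\tau(\xi)/\xi$. If $G$ is bounded and analytic in the closed upper half-plane, then

$$KG(t)=A(\xi)^{-1}\,\mathbb E\big[e^{-i\xi\mathbf h}G(t+\mathbf h)\big].\tag{5.2}$$

To see this, write $(1\mp D/\lambda)^{-1}G(z)=\lambda\int_0^\infty e^{-\lambda h}G(z\pm h)\,dh$, and rotate the path to the ray through $1/(\lambda\mp i\xi)$. This gives (5.2) for finite products. Dominated convergence gives the infinite product, because $\mathbb Ee^{\xi\operatorname{Im}\mathbf h}=A(\xi)^2<\infty$.

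Fix $t$, and take $\xi=\phi'(t)$ and $b(h)=e^{-i\xi h}B(t+h)/B(t)$. Let $Z=KB$. Applying (5.2) to $B$ and $B'$ gives

$$Z(t)=\frac{B(t)}{A(\xi)}\,\mathbb Eb(\mathbf h),\qquad Z'(t)=\frac{B(t)}{A(\xi)}\,\mathbb E\big[i\xi b(\mathbf h)+b'(\mathbf h)\big].$$

In the upper half-plane, $|b|+|b'|/N\lesssim e^{N|h|/4}$. By (2.6), $\mathbb Ee^{N|\mathbf h|/2}\le e^{\gamma n}$. Hence, for a constant $\gamma_2$ with $\gamma_2\tau_n\ge|h_0|$, the event $|\mathbf h|>\gamma_2\tau_n$ contributes at most $e^{-n}$ to $\mathbb Ee^{N|\mathbf h|/4}$.

For $|h|\le2\gamma_2\tau_n\le\varepsilon/2$ we have $b(h)=\exp i(\phi(t+h)-\phi(t)-\phi'(t)h)$ and

$$|\phi^{(k)}(t+h)|\lesssim\frac{H\varepsilon^{2-k}}{\tau_n^2(1+\zeta^2)}\qquad(k=2,3,4).$$

Thus $b^{\pm1}=O_H(1)$ and $b-1=O_H((1+\zeta^2)^{-1})$ on this disc. On the disc of half the radius, Cauchy's estimate gives $b^{(k)}=O_H(\tau_n^{-k}(1+\zeta^2)^{-1})$ for $k=1,2,3$. Expand $b$ and $b'$ about $h_0$. The linear terms have mean zero, and $\mathbb E|\mathbf h-h_0|^2\lesssim\tau_n^2/n$. Therefore

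$$\mathbb Eb=b(h_0)+O_H(1/n),\qquad\mathbb Eb'=b'(h_0)+O_H\Big(\frac1{n\tau_n(1+\zeta^2)}+e^{-n/2}\Big).$$

In particular, $|Z|\ge c_H/A(2N)$. Write $Z=|Z|e^{i(\phi+\psi)}$. Then $\psi'=\operatorname{Im}(\mathbb Eb'/\mathbb Eb)$, while $\operatorname{Im}(b'/b)(h_0)=\operatorname{Re}\phi'(t+i\tau(\xi))-\phi'(t)$. It follows that

$$\psi'(t)=-\tfrac12\tau(\xi)^2\phi'''(t)+O_H\Big(\frac{\tau_n/\varepsilon^2+1/(n\tau_n)}{1+\zeta^2}+e^{-n/2}\Big).$$

The error term has integral $O_H(c_1)+o(1)$ over $\Omega$. Furthermore, $\phi'''=4M\varepsilon^{-3}\chi(\zeta)$ and $\tau(\xi)=\tau(N)(1+O(Hc_1))$. This proves (c) with $H'=2M\tau(N)^2/\varepsilon^2$. It also gives $\psi'=O_H(1/\varepsilon)=o(N)$, and hence (b).

Finally, (5.2) with $G=B^k$ and $\xi=kN$ gives $|KB^k|\le1/A(kN)$. At least $cn$ of the $\lambda_j$ do not exceed $N$, so $A(kN)/A(2N)\ge((1+k^2)/5)^{cn}$ for $k\ge3$. The boundedly convergent Fourier series of the square wave now yields

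$$Kw_\theta=\tfrac4\pi|Z|\big(\cos(\phi+\psi+\theta)+O_H(e^{-cn})\big).$$

Since $N$ grows only polynomially in $n$, this proves (a). ■

Let $\tilde u,\tilde v,\tilde p$ agree with $u,v,p$ on $[-d,\infty)$ and be even about $-d$. By (2.8), $L_J\tilde p\to\tilde v$ boundedly a.e. Since $KL_J\tilde p=K_J\tilde p\to\tilde p$, we have $\tilde p=K\tilde v$. From now on the reflected arcs also count as arcs. For a function $\omega$ and an interval $I$, write $\omega[I]$ for the increment of $\omega$ over $I$, and put

$$F(\omega):=\omega[\Omega]-\sum_{\text{arcs }I}(\omega[I]-\pi)_+.$$

**LEMMA 5.3.** *In the situation of Lemma 5.2, $F(\phi+\psi)\le F(\phi)+\Lambda$, where $\Lambda$ does not depend on $H$, $c_1$, $t_*$ or $n$.*

*Proof.* Put $g=w_\theta+\tilde v$ and $g_j=K_jg$. We count the sign changes of $g$ and $Kg$ and then average over $\theta$.

*Step 1.* Near both endpoints of $\Omega$, $\tilde v$ is constant, say $\tilde v=1$. Choose $t_-$ and $t_+$ within $O(1/N)$ of these endpoints, each the midpoint of a half-period on which $w_\theta=1$.

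The half-periods of $w_\theta$ have comparable lengths. Hence the mean of $1+w_\theta$ over any interval centred at $t_\pm$ is at least an absolute constant $2c_2>0$. As $\kappa_j$ is even and unimodal, $K_j(1+w_\theta)(t_\pm)\ge2c_2$. Also $K_j(\tilde v-1)\to0$ uniformly near the endpoints of $\Omega$. So there is $j_0$, depending only on the solution, with

$$g_j(t_\pm)\ge c_2\qquad(j\ge j_0).$$

*Step 2.* Let $V$ count sign changes on $[t_-,t_+]$. We claim that

$$V(Kg)\le V(g)+2j_0.\tag{5.3}$$

Suppose that $g_j$ alternates in sign at $m+1$ points, with modulus at least $\eta\in(0,c_2]$. Move each inner point to a maximum of $|g_j|$ in its component of $\{g_j\ne0\}$. There $g_{j+1}=g_j-g_j''/\lambda_{j+1}^2$ has the same sign as $g_j$ and modulus at least $\eta$. So each step loses at most two points. For $j\ge j_0$ none is lost, because the sequence can be made to begin at $t_-$ and end at $t_+$ without shortening it.

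Thus, if $V(Kg)\ge m$, then every $g_j$ with $j\ge j_0$ has $m-2j_0$ sign changes, at points where $|g_j|\ge\eta$ for a fixed $\eta>0$. Let $\bar g$ equal $g$ on a slightly larger interval containing no further sign change, and zero elsewhere. Then $K_j\bar g-g_j\to0$ uniformly on $[t_-,t_+]$. By Schoenberg's theorem [7, Chapter IV], $K_j$ does not increase the number of sign changes of a bounded function on $\mathbb R$. This proves (5.3).

*Step 3.* On $[t_-,t_+]$ we have $g=w_\theta-\tilde u$. Call a half-period of $w_\theta$ *hidden* if it lies in an arc on which $\tilde u$ has the same sign. On a hidden half-period, $g=0$. On any other, $gw_\theta\ge0$ and $g\not\equiv0$. Except for countably many $\theta$, no two hidden half-periods are adjacent. Hence

$$V(g)=\phi[\Omega]/\pi-2\,\#\{\text{hidden half-periods}\}+O(1).$$

The mean number of hidden half-periods in an arc $I$, for $\theta\in[0,2\pi]$, is $(\phi[I]-\pi)_+/(2\pi)$. So the right side has mean $F(\phi)/\pi+O(1)$.

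Now take the half-periods of $\cos(\phi+\psi+\theta)$, shortened at both ends by $1/N$ in phase. By Lemma 5.2(a), $Kg=Kw_\theta+\tilde p$ takes the sign of the cosine somewhere on each of them, unless it lies in an arc of the opposite sign. Each such exception costs at most two sign changes. Hence $V(Kg)$ has a lower bound with mean

$$\frac1\pi\Big((\phi+\psi)[\Omega]-\sum_I\big((\phi+\psi)[I]-\pi+2/N\big)_+\Big)-O(1).$$

Only $O(N)$ arcs contribute to the sum, so this is at least $F(\phi+\psi)/\pi-O(1)$. Together with (5.3), this proves the lemma. ■

**THEOREM 5.4.** *Let (2.2) hold, and let $u,p$ solve (2.9) with $f=0$ on the open interval $U$.*

(a) *If $U$ contains a junction, then $\ell_1<\infty$ and $\Delta_n\gtrsim\ell_n$.*

(b) *If $\ell_1=\infty$, then either $p=u=0$ a.e. on $U$, or $|u|=1$ a.e. on $U$.*

*Proof.* (a) Let $t_1=\max(0,\Delta_n-2\gamma_1\tau_n)$. By Lemma 5.1, no arc longer than $1/N$ meets $(0,t_1)$. Take $c_1\le d/4$, and apply Lemmas 5.2 and 5.3 with $t_*=t_1-\varepsilon$. We can write

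$$F(\phi+\psi)-F(\phi)=\int_\Omega\psi'(1-\omega)\,dt,$$

where $0\le\omega\le1$, $\omega=0$ on $[-2d,0]$, and $\omega$ is constant on each arc. By Lemma 5.2(b), we may take $\omega=0$ on arcs of length at most $1/N$, and $\omega=1$ on arcs longer than $4/N$. Put $\omega=1$ outside $\Omega$. Since $\int_{\mathbb R}\chi=0$, Lemmas 5.2(c) and 5.3 give

$$\frac{H'}\varepsilon\int_{\mathbb R}\chi(\zeta)\,\omega\,dt\le\Lambda+1.$$

Now $\omega=0$ a.e. for $|\zeta|<1$, while $\chi>0$ for $|\zeta|\ge1$ and $\chi\ge1/12$ for $1\le\zeta\le2$. Fix $H$ so large that $H'\ge48(\Lambda+1)$, and then fix $c_1$. The arcs longer than $4/N$ then cover at most a quarter of $[t_1,t_1+\varepsilon]$.

Consequently, $[t_1+\varepsilon/2,t_1+\varepsilon]$ contains at least $N\varepsilon/16-1$ zeros of $p$. Some subinterval of length $h_n$ contains at least $m=\lfloor cn\rfloor\le n$ of them. By (4.1), this subinterval lies in an $m$-flat interval. Lemma 4.3 now gives $|p|\le e^{-cm}$ on $[0,t_1+\varepsilon/2]$.

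Since $\varepsilon/\tau_n\to\infty$, we have $t_1+\varepsilon/2\ge\Delta_n+\varepsilon/4$. Hence there is an integer $q\ge2$ such that

$$\Delta_n-\Delta_{qn}\gtrsim\min(n\tau_n,1)\qquad\text{for all large }n.$$

Sum this over $n,qn,q^2n,\dots$. The left sides add up to $\Delta_n$, and (2.7) gives (a).

(b) Suppose that $p\not\equiv0$ on $U$. By Lemma 4.3, $p$ vanishes between any two zeros of infinite order in $U$. This would produce a junction, contrary to (a). So $p$ has at most one such zero in $U$, and hence at most countably many zeros there. Thus $|u|=1$ a.e. on $U$. If instead $p\equiv0$ on $U$, then $u=0$ a.e. there by (2.8). ■

We come to the main result of this section.

**THEOREM 5.5.** *Let Assumption 2.1 hold.*

(a) *If (1.2) holds, there is $x_0\in H^1$ such that, for all small $\alpha$,*

$$\|x_{\alpha,C}-x_{0,C}\|^2\ge c\sum_{j\ge\log(1/\alpha)}j/\lambda_j.$$

(b) *If (1.2) fails, there is a bounded sequence $(x_0^k)$ in $H^1$ which converges uniformly to some $x_0$ and satisfies $\|x_{0,C}^k-x_{0,C}\|\ge2$ for all $k$.*

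(c) *If (2.3) holds without error term, the elements $x_0$ and $x_0^k$ can be chosen as multiples of a single function in $\bigcap_{\nu>0}R((T^*T)^\nu)$.*

*Proof.* Let $\Phi\ge0$ be a nonzero smooth function on $\mathbb T$ supported in $[0,1]$, and let $U=(1,2\pi)$. Denote by $u_\vartheta,p_\vartheta$ the solution of (2.9) for $f=\vartheta\Phi$, $\vartheta\ge0$. The projection onto $C$ in the norm $\|K^{1/2}\cdot\|$ is nonexpansive. Hence $p_\vartheta$ depends continuously on $\vartheta$ in the supremum norm, and $u_\vartheta$ does so weakly.

If $p_\vartheta=0$ on $U$, integration by parts gives $\int_0^1e^{\lambda_1t}L_Jp_\vartheta\,dt=0$ for $J\ge1$. By (2.8),

$$\int_0^1e^{\lambda_1t}(\vartheta\Phi-u_\vartheta)\,dt=0,$$

which bounds $\vartheta$. So there is a largest $\vartheta_*\ge0$ with $p_{\vartheta_*}=0$ on $U$. By Lemma 2.3, $u_\vartheta$ is the constrained solution for $x_0^\vartheta=\vartheta\Phi+S'(\vartheta\Phi-u_\vartheta)$.

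(b) For $\vartheta>\vartheta_*$, Theorem 5.4(b) gives $|u_\vartheta|=1$ a.e. on $U$, whereas $u_{\vartheta_*}=0$ there. Thus $\|u_\vartheta-u_{\vartheta_*}\|^2\ge2\pi-1$. As $\vartheta\downarrow\vartheta_*$, we have $x_0^\vartheta\to x_0^{\vartheta_*}$ weakly in $H^1$, and hence uniformly.

(a) Fix $\vartheta>\vartheta_*$ close to $\vartheta_*$, and let $x_0=x_0^\vartheta$. By Lemma 4.4, $p_\vartheta$ vanishes near the midpoint of $U$. It does not vanish on all of $U$, so there is a junction, and $\Delta_n\gtrsim\ell_n$.

The optimality condition for $x_{\alpha,C}$ reads $x_{\alpha,C}=P_C(q/\alpha)$, where $q=K(I+S)(x_0-x_{\alpha,C})$. The derivative bounds (2.8) apply to $q$, uniformly in $\alpha$. Therefore, on each interval of length $h_s$, the function $q/\alpha$ differs from a polynomial of degree less than $s$ by at most $\gamma e^{-2s}/\alpha\le1/2$.

Let $n$ be a fixed multiple of $s$, so large that $h_s\lambda_n/\gamma_1\ge3s$. The interval $(0,\Delta_n-\gamma_1\tau_n)$ has length $\gtrsim\ell_s$, and $\ell_s/h_s\to\infty$. Divide it into intervals of length $h_s$, and these into subintervals of length $\gamma_1/\lambda_n$, discarding the remainders. On at least half of the subintervals the polynomial does not change sign. On each of these, either $x_{\alpha,C}\ge-1/2$ throughout or $x_{\alpha,C}\le1/2$ throughout. By Lemma 5.1, $|x_{\alpha,C}-u_\vartheta|\ge1/2$ on a set of measure $\gtrsim\ell_s$.

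(c) Here $S'=0$, so $x_0^\vartheta=\vartheta\Phi$. Choose integers $m_j\ge0$ with $m_j\to\infty$ and $\sum4m_j/\lambda_j\le1$. Let $\Phi$ be the infinite convolution of the uniform densities on $[0,4/\lambda_j]$, the $j$th taken $m_j$ times. Its Fourier transform is bounded by $\prod_j(1+\xi^2/\lambda_j^2)^{-m_j/2}$, which is $O(A(\xi)^{-\nu})$ for every $\nu$. ■

**COROLLARY 5.6.** *Let $T$ be an injective convolution operator on $L^2(\mathbb T)$ satisfying (1.1).*

(a) *If $\beta<1/2$ and $\rho$ is sufficiently large, then*

$$\sup_{x_0\in B_\rho}\|x_{\alpha,C}-x_{0,C}\|\asymp|\log\alpha|^{1-1/(2\beta)}\qquad(\alpha\to0).$$

(b) *If $\beta\ge1/2$, there are $c>0$ and a bounded set $\mathcal M\subset H^1$ such that $\sup_{x_0\in\mathcal M}\|x_{\alpha,C}-x_{0,C}\|\ge c$ for all $\alpha>0$. Moreover, for every $\delta>0$ and every map $\mathcal R:Y\to X$,*

$$\sup\{\|\mathcal Ry_\delta-x_{0,C}\|:x_0\in\mathcal M,\ \|Tx_0-y_\delta\|\le\delta\}\ge c.$$

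*Proof.* For $\beta<1$, Example 2.2 gives $\lambda_j\asymp j^{1/\beta}$. So (a) follows from Theorems 4.6 and 5.5(a).

For (b) we need a bounded sequence in $H^1$ with $x_0^k\to x_0$ uniformly and $\|x_{0,C}^k-x_{0,C}\|\ge2c$. For $1/2\le\beta<1$ it is given by Theorem 5.5(b). For $\beta\ge1$ take $x_0^k=(1+1/k)\cos t$. Then $T^*T(x_0^k-x_{0,C}^k)$ is analytic and nonzero, so $|x_{0,C}^k|=1$ a.e., while $x_{0,C}=\cos t$.

Let $\mathcal M$ consist of the sequence and its limit. The first assertion follows from the continuity of $y\mapsto x_{\alpha,C}$. For the second, note that $y_\delta=Tx_0$ is admissible both for $x_0$ and for all $x_0^k$ with $k$ large. ■

*Remark 5.7.* In the situation of Theorem 5.5(c), the unconstrained solutions converge with the rate $O(\alpha)$. So for these operators no source condition $T^\dagger y\in R((T^*T)^\nu)$ improves Theorem 4.6 or restores uniform convergence. The solution in Theorem 5.5(a) satisfies none of the rate conditions in [4, 10, 11], since each of them gives a power of $\alpha$.

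The negative results concern uniform convergence: for each fixed $y$ one still has $x_{\alpha,C}\to x_{0,C}$ [10, Theorem 2.4]. The proof of the upper bound uses the ordering of the line through Lemma 4.3, and we leave its analogue in several variables open.
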